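\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\vt}{\vartheta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ball}{\mathfrak{Q}_K^V(Q_V,r)}

\title{Sharp Dimension-Free Error Bounds for Distributionally Robust Optimization with Randomized Spectral Risk Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Tong and Xu model inconsistent risk preferences by a spectral risk measure that depends on a random state. They approximate the resulting decision problem using $N$ observed states, step-like spectra with $M$ breakpoints, and a Kantorovich ball of radius $r$ supported on $V$ states. In this paper, we improve their error bound. We choose the breakpoints, the states and the center of the ball so that, at any fixed confidence level, the true risk exceeds the robust risk by at most a constant multiple of
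$$M^{-2}+V^{-2}+N^{-1}+\min\{N^{-1/2},N^{-2}r^{-3}\}.$$
The bound is uniform over decisions, does not depend on any dimension, and allows discontinuous and unbounded spectra. We prove that none of its terms can be improved. Under a Lipschitz condition in the state, the error in the opposite direction is $O(r+N^{-1/2})$. Thus $O(N^{1/4})$ breakpoints and states give the accuracy $N^{-1/2}$, for which the earlier analysis needs order $N^{1/2}$ breakpoints and, in dimension $n$, order $N^{n/2}$ states. We also sharpen the bound for the original Voronoi discretization.
\end{abstract}

\noindent\textbf{Key words.} Randomized spectral risk measure, Kantorovich ball, out-of-sample guarantee, scenario reduction, spectral sparsification

\section{Introduction}

Spectral risk measures (SRMs) were introduced by Acerbi \cite{Ace}. By Kusuoka's theorem \cite{Kus}, they are the building blocks of law invariant coherent risk measures. An SRM weights the quantile function $F_X^\leftarrow$ of a loss $X$ by a risk spectrum, that is, a non-negative, non-decreasing, right-continuous function on $[0,1)$ with integral one. When no single spectrum explains a decision maker's choices, Li, Tong and Xu \cite{LTX} let the spectrum depend on a random state $s\in S$ with distribution $Q$. Their randomized SRM and its average are
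$$
\rho_{\sigma(\cdot,s)}(X):=\int_0^1F_X^\leftarrow(t)\sigma(t,s)dt,
\qquad
\rho_Q(X):=\E_Q[\rho_{\sigma(\cdot,s)}(X)].
$$
If $Q^*$ is the true distribution of the state and $f(z,\xi)$ is the loss of decision $z$, the problem of interest is
\begin{equation}\label{eq:true}
\vt^*:=\inf_{z\in Z}\rho_{Q^*}(f(z,\xi)).
\end{equation}

Usually $Q^*$ is known only through an i.i.d.\ sample $s^1,\dots,s^N$, with empirical distribution $Q_N$. The model solved in \cite{LTX} uses a step-like spectrum $\sigma_M$ with $M$ breakpoints, a set $\mathcal S^V$ of $V$ states and a nominal distribution $Q_V$ on that set:
\begin{equation}\label{eq:appr}
\vt_M^V:=\inf_{z\in Z}\hat\rho_r(f(z,\xi)),
\qquad
\hat\rho_r(X):=\max_{Q\in\ball}\E_Q[\rho_{\sigma_M(\cdot,s)}(X)].
\end{equation}
Here $\ball$ consists of the distributions on $\mathcal S^V$ within Kantorovich distance $r$ of $Q_V$. In \cite{LTX}, the set $\mathcal S^V$ is selected in advance and $Q_V$ is the Voronoi projection of $Q_N$.

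The main theorem of that paper \cite[Theorem 7.1]{LTX} states that, for a radius $r_N(\theta)$ of order $N^{-1/2}$,
\begin{equation}\label{eq:old}
|\vt^*-\vt_M^V|\le 3L_0\Psi r_N(\theta)
\end{equation}
with probability at least $1-\theta$. The constant $L_0$ is a Lipschitz modulus of $\sigma_M$ in $s$, and $\Psi$ is the integral of an envelope of the quantile functions. The theorem assumes that $\sigma$ is Lipschitz in $t$, which excludes conditional value-at-risk (CVaR) and Wang's transform, and that $Q^*$ gives enough mass to every small ball. Its proof needs both the mesh of the breakpoints and the covering radius of $\mathcal S^V$ to be $O(r_N(\theta))$. For $S=[0,1]^n$ this means $M\gtrsim N^{1/2}$ and $V\gtrsim N^{n/2}$. Moreover, (\ref{eq:old}) is symmetric, so it does not show how far the ball protects against underestimating the risk. That question is examined numerically in \cite[Section 6.2]{LTX}.

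Several lines of work bear on these issues. Wang and Xu \cite{WX} study step-like approximation in a preference robust model. Wu, Xu and Zheng \cite{WXZ} extend the randomized model and the step-like error bound to several stages, and refer to \cite{LTX} for the sampling error. For general Wasserstein models, Esfahani and Kuhn \cite{EK} obtain an upper bound on the true risk with a radius that depends on the dimension. Gao \cite{Gao} reduces the radius to about $N^{-1/2}$ with a residual of about $N^{-1}$; for the Kantorovich metric, he assumes that the Lipschitz modulus of the integrand is attained at infinity, or a related condition. Le and Malick \cite{LM} remove the residual when a certain critical radius is positive. These results concern a ball on the whole state space, and their conditions fail for the class of integrands considered below, which lives on a bounded space and contains constant functions. Scenario reduction for robust models is treated in \cite{Aig,Hua}. Quadrature on a reweighted subsample is developed by Hayakawa, Oberhauser and Lyons \cite{HOL}, and Hayakawa \cite{Hay} shows that the convex hull of $N$ bounded random vectors in $\mathbb R^n$ comes within $O(n/N)$ of their mean.

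In this paper, we keep the form of (\ref{eq:appr}) but choose the breakpoints, $\mathcal S^V$ and $Q_V$ from the sample. For fixed $\theta$, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:new}
-O\Big(r+\frac1{\sqrt N}\Big)\le\vt^*-\vt_M^V\le
O\Big(\frac1{M^2}+\frac1{V^2}+\frac1N+\min\Big\{\frac1{\sqrt N},\frac1{N^2r^3}\Big\}\Big).
\end{equation}
No condition is imposed on $Q^*$, and the right inequality needs no continuity of $\sigma$ in either variable. Theorem \ref{thm:lower} shows that every term on the right is necessary. The main difficulty is to discard most of the sample while leaving the ball large enough to offset the sampling error. We do so by splitting the sample into layers and applying the sparsification theorem of Lau, Wang and Zhou \cite{LWZ} to all layers at once. The idea that a robust objective absorbs a localized sampling error comes from Duchi and Namkoong \cite{DN} and Gao \cite{Gao}. Section \ref{sec:voronoi} returns to the unmodified scheme of \cite{LTX}.

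We write $Q[g]$ for $\int g\,dQ$, $\|g\|_N$ for $Q_N[g^2]^{1/2}$, $\|g\|_\infty$ for the supremum norm and $g_-$ for $\max\{-g,0\}$. The letter $C$ denotes a constant that may change from line to line and depends only on the number $\kappa$ in Assumption \ref{as:tail}. Given $\theta\in(0,1)$, we put $\ell:=\ln(e/\theta)$ and assume $N\ge\ell$.

\section{Approximation of the random spectral risk measures}

\subsection{Setup}

Let $(S,d)$ be a separable metric space of diameter at most $D\in(0,\infty)$. Let $\sigma$ be Borel measurable, with $\sigma(\cdot,s)$ a risk spectrum for every $s$. The set $Z$ is arbitrary, and $\vt^*$ is taken to be finite.

\begin{assumption}\label{as:tail}
There are $A,B>0$, $b\ge0$ and $p\in(1,\infty]$ with $\kappa:=1-b-1/p>0$ such that $\sigma(t,s)\le A(1-t)^{-b}$ for all $t,s$, and every $f(z,\xi)$ belongs to
$$\mathcal X:=\{X:\|X-\E X\|_{\mathscr L^p}\le B\}.$$
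\end{assumption}

Since $\kappa>0$, the spectra lie in $\mathscr L^q$, where $1/p+1/q=1$, so all risks are finite. The next assumption is used only for the left inequality of (\ref{eq:new}).

\begin{assumption}\label{as:lip}
There is $L\ge0$ such that $s\mapsto\rho_{\sigma(\cdot,s)}(X)$ is $L$-Lipschitz for every $X\in\mathcal X$.
\end{assumption}

For $X\in\mathcal X$, define
$$
h_X(s):=\frac{\rho_{\sigma(\cdot,s)}(X)-\E X}{AB},\qquad
G_X(t):=\int_t^1\big(F_X^\leftarrow(t')-\E X\big)dt',
$$
and let $\mathcal H:=\{h_X:X\in\mathcal X\}$. The function $G_X$ is concave and vanishes at $0$ and $1$. With $\underline t:=\min\{t,1-t\}$, H\"older's inequality and the monotonicity of $F_X^\leftarrow$ give
\begin{equation}\label{eq:G}
0\le G_X(t)\le B\underline t^{\,1-1/p},\qquad |G_X'(t)|\le B\underline t^{\,-1/p}\quad\text{a.e.}
\end{equation}
Let $\sigma(dt,s)$ be the Stieltjes measure of $\sigma(\cdot,s)$. By Fubini's theorem,
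\begin{equation}\label{eq:rep}
AB\,h_X(s)=\int_{(0,1)}G_X(t)\,\sigma(dt,s).
\end{equation}

\begin{example}
The four families in \cite[Example 2.1]{LTX} satisfy both assumptions on the following parameter sets. For ${\rm CVaR}_\alpha(X)=\E X+G_X(\alpha)/(1-\alpha)$ and its convex combinations with the mean, let $\alpha$ range over a compact subset of $(0,1)$ and use (\ref{eq:G}). Gini's spectrum $1+s(2t-1)$, $s\in[0,1]$, is bounded and Lipschitz in $s$. For Wang's spectrum $s(1-t)^{s-1}$, let $s\in[s_0,1]$ with $s_0>1/p$. Then $b=1-s_0$, and the derivative in $s$ is dominated by $(1+|\ln(1-t)|)(1-t)^{s_0-1}\in\mathscr L^q$.
\end{example}

\subsection{The risk as a function of the state}

Partition $(0,1)$ into the blocks $[2^{-l-1},2^{-l})$ and $[1-2^{-l},1-2^{-l-1})$, $l\ge1$, and write $l(I)$ for the index of block $I$. Let $\mathcal C$ be the set of concave $1$-Lipschitz functions from $[0,1]$ to $[0,1]$. Map $I$ affinely onto $[0,1)$ and divide $G_X$ by $B2^{-(1-1/p)l(I)}$. By (\ref{eq:G}), the result is a function $\phi_{I,X}\in\mathcal C$. The Stieltjes mass of $I$ is at most $2A2^{b\,l(I)}$. Hence (\ref{eq:rep}) becomes
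\begin{equation}\label{eq:blocks}
h_X(s)=\sum_I\int\phi_{I,X}\,d\pi_{I,s},\qquad \pi_{I,s}([0,1))\le2\cdot2^{-\kappa l(I)},
\end{equation}
where the non-negative measures $\pi_{I,s}$ do not depend on $X$. In particular,
$$0\le h\le H:=4/(2^\kappa-1)\qquad\text{for all }h\in\mathcal H.$$
Let the weights $\omega_I$ be proportional to $2^{-\kappa l(I)/3}$ and normalized, so that
\begin{equation}\label{eq:omega}
\sum_I\omega_I=1,\qquad\sum_I2^{-\kappa l(I)}\omega_I^{-2}\le C.
\end{equation}

\begin{proposition}\label{pr:size}
Let Assumption \ref{as:tail} hold.
\begin{itemize}
\item[(i)] For every $\eta>0$, the class $\mathcal H$ has an $\eta$-net in $\|\cdot\|_\infty$ with at most $\exp(C\eta^{-1/2})$ elements.
\item[(ii)] For every integer $k\ge1$, there is a linear space $E_k$ of functions on $S$ that contains the constants, has dimension at most $2k$, and approximates each $h\in\mathcal H$ to within $Ck^{-3/2}$ in $\|\cdot\|_\infty$.
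\end{itemize}
\end{proposition}

Both parts follow from classical results on $\mathcal C$; see Appendix \ref{ap:size}.

\subsection{Step-like approximation}

Given breakpoints $0=t_0<t_1<\dots<t_{M'}<t_{M'+1}=1$, let $\sigma_M(\cdot,s)$ be equal on $[t_i,t_{i+1})$ to the average $\sigma_i(s)$ of $\sigma(\cdot,s)$ over that interval. This is a step-like approximation in the sense of \cite[Definition 7.1]{LTX}, and we use it everywhere except in Section \ref{sec:voronoi}.

Let $X_M$ be a loss whose quantile function is obtained from $F_X^\leftarrow$ by the same averaging. Then $\E X_M=\E X$, and $X_M\in\mathcal X$ by Jensen's inequality. Also $G_{X_M}=\Pi G_X\le G_X$, where $\Pi$ denotes linear interpolation at the points $t_i$. Therefore
\begin{equation}\label{eq:step}
\rho_{\sigma_M(\cdot,s)}(X)=\rho_{\sigma(\cdot,s)}(X_M),\qquad
h_{X_M}\le h_X,\qquad
1,\ h_{X_M}\in{\rm span}\{\sigma_0,\dots,\sigma_{M'}\}.
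\end{equation}
We place the breakpoints by the usual equidistribution argument for free-knot splines (see \cite{DeV}).

\begin{proposition}\label{pr:step}
Let Assumption \ref{as:tail} hold. For every sample and every integer $m\ge1$, there is a set of at most $m$ breakpoints such that $Q_N[h_X-h_{X_M}]\le Cm^{-2}$ for all $X\in\mathcal X$.
\end{proposition}

\begin{proof}
Let $\pi_I:=N^{-1}\sum_{i=1}^N\pi_{I,s^i}$, with total mass $|\pi_I|$, and let $n_I:=\lfloor m\omega_I/2\rfloor$. If $n_I\ge1$, cut the rescaled block into $n_I$ equal parts and take the $n_I+1$ division points. Add at most $n_I-1$ quantiles of $\pi_I$, so that every open cell has mass at most $|\pi_I|/n_I$. This uses at most $\sum_I2n_I\le m$ points.

The interpolation error of $\phi_{I,X}$ vanishes at these points. On an open cell it is at most $1/n_I$ times the oscillation of $\phi_{I,X}'$ there, and these oscillations add up to at most $2$. So block $I$ contributes at most $2|\pi_I|/n_I^2$ to $Q_N[h_X-h_{X_M}]$. A block with $n_I=0$ contributes at most $|\pi_I|$, because $\Pi G_X\ge0$. In both cases the contribution is at most $8|\pi_I|(n_I+1)^{-2}\le32|\pi_I|(m\omega_I)^{-2}$. We conclude by (\ref{eq:blocks}) and (\ref{eq:omega}).
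\end{proof}

\subsection{Sample average approximation}

Let $\mathcal U:=\{h-h'-a:h,h'\in\mathcal H,\ a\in[0,H]\}$. Since $0\in\mathcal H$, this class contains $\mathcal H$. We measure the size of $u\in\mathcal U$ through its empirical level sets:
$$
\Phi(u):=\sum_{i\ge0}2^{-3i/4}\,Q_N(|u|>2^{-i})^{1/2}.
$$

\begin{proposition}\label{pr:saa}
Let Assumption \ref{as:tail} hold. There is an event $\mathcal E$ of probability at least $1-\theta$ on which, for all $u\in\mathcal U$,
\begin{equation}\label{eq:saa}
|Q^*[u]-Q_N[u]|\le C\Big(\frac{\Phi(u)}{\sqrt N}+\|u\|_N\sqrt{\frac\ell N}+\frac\ell N\Big).
\end{equation}
In particular, the left side is at most $C\sqrt{\ell/N}$.
\end{proposition}

The proof is a chaining argument, given in Appendix \ref{ap:saa}.

\section{Construction of the reduced ambiguity set}\label{sec:constr}

By Carath\'eodory's theorem, $M+1$ sampled states suffice to reproduce all the means $Q_N[\sigma_i]$; this is the recombination step used in \cite{HOL}. It settles the case $r=0$, but it says nothing about the room left inside the ball. To control that room, we preserve certain weighted second moments as well. Assumption \ref{as:tail} is in force throughout this section, the sample is fixed, and $T$ denotes the support of $Q_N$.

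\subsection{Layers of the sample}

The next proposition is a regularized form of the coherence-reducing reweighting of Cohen et al.\ \cite{Coh}.

\begin{proposition}\label{pr:weight}
Let $E$ be a $k$-dimensional space of functions on $T$, let $R\subset T$ and let $\Lambda,\delta>0$. There is $v:T\to[0,1]$, vanishing outside $R$, such that $Q_N(R\cap\{v<1\})\le k/\Lambda$ and
\begin{equation}\label{eq:lev}
v(s)g(s)^2\le\Lambda\,Q_N[(v+\delta)g^2]\qquad\text{for all }s\in T,\ g\in E.
\end{equation}
\end{proposition}

\begin{proof}
The functions $v:T\to[0,1]$ that vanish outside $R$ and satisfy (\ref{eq:lev}) form a compact set containing $0$. Choose one that maximizes $Q_N[v]$. Let $g_1,\dots,g_k$ be an orthonormal basis of $E$ for the inner product $Q_N[(v+\delta)gg']$, and put $\chi:=\sum_ig_i^2$. Then (\ref{eq:lev}) reads $v\chi\le\Lambda$.

Suppose that $s\in R$, $v(s)<1$ and $v(s)\chi(s)<\Lambda$. A small increase of $v(s)$ preserves (\ref{eq:lev}), since the right side does not decrease. This contradicts maximality. Hence $v\chi=\Lambda$ on $R\cap\{v<1\}$, and $\Lambda Q_N(R\cap\{v<1\})\le Q_N[v\chi]\le k$.
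\end{proof}

Let $m=2^J$ with $J\ge0$ an integer, let $k_j:=m2^{-j}$ and let $R_0:=T$. For $j=0,\dots,J-1$, apply Proposition \ref{pr:weight} to the restriction of $E_{k_j}$ to $T$, with $R=R_j$, $\Lambda=8m2^j$ and $\delta=m^{-3}$. Call the resulting function $v_j$, and set $R_{j+1}:=R_j\cap\{v_j<1\}$. Since $2k_j/(8m2^j)=4^{-j-1}$, we have
\begin{equation}\label{eq:mass}
Q_N(R_j)\le4^{-j},\qquad j=0,\dots,J.
\end{equation}

\begin{definition}
A distribution $Q_V$ on $T$ is an $m$-reduction of $Q_N$ if
\begin{equation}\label{eq:red}
\tfrac12Q_N[vg^2]\le Q_V[vg^2]\le\tfrac32Q_N[vg^2]\qquad\text{for all }g\in E
\end{equation}
holds for $(v,E)=(1,E_m)$ and for $(v,E)=(v_j,E_{k_j})$, $j=0,\dots,J-1$.
\end{definition}

Note that $Q_N$ is an $m$-reduction of itself for every $m$. The next proposition is the key estimate. It bounds the right side of (\ref{eq:saa}) by quantities that can be read off from $Q_V$.

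\begin{proposition}\label{pr:key}
Let $Q_V$ be an $m$-reduction of $Q_N$, and let $u=h-a$ with $h\in\mathcal H$ and $a\in[0,H]$. Suppose that $u\le y$ on the support of $Q_V$, where $y\ge0$, and put $\mu:=Q_V[u_-]$. Then
$$
\|u\|_N\le C\big(y+\mu^{1/2}+m^{-1}\big),\qquad
\Phi(u)\le C\big(y^{3/4}+m^{1/2}\mu^{3/4}+m^{-1}\big).
$$
\end{proposition}

\begin{proof}
On the support of $Q_V$ we have $|u|\le y+u_-$ and $u^2\le y^2+Hu_-$.

\textbf{Step 1.} Take $g\in E_m$ with $\|u-g\|_\infty\le Cm^{-3/2}$. By (\ref{eq:red}) with $v=1$ and the triangle inequality,
$$\|u\|_N\le\sqrt2\,Q_V[u^2]^{1/2}+Cm^{-3/2}.$$
This proves the first bound.

\textbf{Step 2.} Fix $j<J$ and take $g\in E_{k_j}$ with $\|u-g\|_\infty\le\eta_j:=Ck_j^{-3/2}$. Then $\|g\|_\infty\le C$. Let $\nu^2:=Q_N[(v_j+m^{-3})g^2]$. By (\ref{eq:lev}),
$$v_j|g|\le v_j^{1/2}|g|\le(8m2^j)^{1/2}\nu\quad\text{on }T.$$
By the Cauchy--Schwarz inequality, (\ref{eq:red}) applied to $1$ and to $g$, and (\ref{eq:mass}), we have $Q_V[v_j|g|]\le\frac322^{-j}\nu$. Also $m^{-3}Q_N[g^2]\le Cm^{-3/2}\nu$. Since $|g|\le y+\eta_j+u_-$ on the support of $Q_V$, it follows that
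$$
\nu^2\le2Q_V[v_jg^2]+m^{-3}Q_N[g^2]
\le\Big(3\cdot2^{-j}(y+\eta_j)+2(8m2^j)^{1/2}\mu+Cm^{-3/2}\Big)\nu.
$$
Now $(m2^j)^{1/2}=2^{-j}m^2k_j^{-3/2}$ and $m^{-3/2}\le2^{-j}k_j^{-3/2}$. Hence $\nu\le C2^{-j}\gamma_j$, where
$$\gamma_j:=y+k_j^{-3/2}(1+m^2\mu).$$
On the layer $R_j\setminus R_{j+1}$ we have $v_j=1$. Using (\ref{eq:mass}) again, we obtain
\begin{equation}\label{eq:layer}
Q_N[u^2\one_{R_j\setminus R_{j+1}}]\le2\nu^2+2\cdot4^{-j}\eta_j^2\le C4^{-j}\gamma_j^2.
\end{equation}

\textbf{Step 3.} By (\ref{eq:mass}), (\ref{eq:layer}) and Chebyshev's inequality, the part of $\{|u|>2^{-i}\}$ in the $j$th layer has $Q_N$-mass at most $C4^{-j}\min\{1,4^i\gamma_j^2\}$. The remaining set $R_J$ has mass at most $m^{-2}$. The square root is subadditive, and $\sum_{i\ge0}2^{-3i/4}\min\{1,2^i\gamma\}\le C\gamma^{3/4}$ for every $\gamma>0$. As $2^{-j}=k_j/m$, we get
$$
\Phi(u)\le\frac Cm+C\sum_{j<J}2^{-j}\gamma_j^{3/4}
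\le\frac Cm+Cy^{3/4}+\frac Cm(1+m^2\mu)^{3/4}\sum_{j<J}k_j^{-1/8}.
$$
The $k_j$ are distinct powers of two, so the last sum is bounded by an absolute constant.
\end{proof}

\subsection{Selection of the states and the center}

We use the following result of Lau, Wang and Zhou \cite[Theorem 1.2]{LWZ}, which builds on \cite{BSS,RR,JRT}. We state it for accuracy $1/2$.

\begin{quote}
There is an absolute constant $C'$ with the following property. Let $W_s$, $s\in T$, be positive semidefinite $n\times n$ matrices with $\sum_sW_s\preceq I_n$, and let $\mathcal W\subset\mathbb R^T$ be a subspace of codimension at most $n$. Then some $w\in\mathbb R_+^T$ with at most $C'n$ nonzero entries satisfies $w-\one\in\mathcal W$ and $\|\sum_s(w_s-1)W_s\|_{\rm op}\le1/2$.
\end{quote}

\begin{proposition}\label{pr:sparse}
There is an absolute constant $C_0$ such that, for any $m=2^J$ and any set of at most $m$ breakpoints, $Q_N$ has an $m$-reduction $Q_V$ with at most $C_0m$ atoms and
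\begin{equation}\label{eq:match}
Q_V[h_{X_M}]=Q_N[h_{X_M}]\qquad\text{for all }X\in\mathcal X.
\end{equation}
\end{proposition}

\begin{proof}
For each pair $(v,E)$ in (\ref{eq:red}), choose an orthonormal basis of $\{v^{1/2}g:g\in E\}$ in $\mathscr L^2(Q_N)$, and let $x(s)$ be the vector of its values at $s$. Let $W_s$ be block diagonal, with one block $Q_N(\{s\})x(s)x(s)^\top$ for each pair. These matrices sum to the identity, and their order is at most $2m+\sum_j2k_j\le6m$. Pad them with zeros to order $n=6m$.

Let $\mathcal W$ be the set of $w'$ with $\sum_sw'_sQ_N(\{s\})\sigma_i(s)=0$ for all $i$. Its codimension is at most $m+1$. Take $w$ from the quoted result and put $Q_V(\{s\}):=w_sQ_N(\{s\})$. The operator norm bound gives (\ref{eq:red}). By (\ref{eq:step}), the linear constraints give $Q_V(T)=1$ and (\ref{eq:match}).
\end{proof}

Given positive integers $M$ and $V$ with $V\ge C_0$, we set up problem (\ref{eq:appr}) as follows.
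\begin{itemize}
\item[1.] Let $m$ be the largest power of two not exceeding $\min\{M,V/C_0,\sqrt N\}$.
\item[2.] Choose the breakpoints by Proposition \ref{pr:step}.
\item[3.] Choose $Q_V$ by Proposition \ref{pr:sparse}, and let $\mathcal S^V$ be its support.
\end{itemize}
If $V<C_0$, we use no breakpoints and the single state $s^1$. In either case there are at most $M$ breakpoints and $V$ states. The construction uses only the sample, the spectra and the constants of Assumption \ref{as:tail}. It does not involve $f$, $Z$, $Q^*$, $r$ or $\theta$.

\section{Error bounds for the robust optimal value}

For $K>0$ and $\tau\in[0,1]$, define
$$
\varepsilon_K(\tau):=\begin{cases}
\sqrt{\ell/N},&\text{if }\tau<K\sqrt{\ell/N},\\[2pt]
N^{-2}\tau^{-3}+\ell/N,&\text{if }\tau\ge K\sqrt{\ell/N}.
\end{cases}
$$
From now on $\tau:=\min\{1,r/D\}$. We first quantify how much of the sampling error the reduced ball absorbs.

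\begin{proposition}\label{pr:absorb}
Let Assumption \ref{as:tail} hold. There is $K$, depending only on $\kappa$, for which the following is true on $\mathcal E$. Let $Q_V$ be an $m$-reduction of $Q_N$ with $m\le\sqrt N$, and let the finite set $\mathcal S^V$ contain its support. Then, for every $r\ge0$ and every $h\in\mathcal H$ with $Q_V[h]=Q_N[h]$,
$$
Q^*[h]\le\max_{Q\in\ball}Q[h]+C\big(m^{-2}+\varepsilon_K(\tau)\big).
$$
\end{proposition}

\begin{proof}
If $\tau<K\sqrt{\ell/N}$, take $Q=Q_V$ and use Proposition \ref{pr:saa}. Suppose that $\tau\ge K\sqrt{\ell/N}$.

Let $a$ be a value of $h$ on the support of $Q_V$ with $Q_V(h<a)\le\tau\le Q_V(h\le a)$. Put $u:=h-a$ and $\mu:=Q_V[u_-]$, and let $y\ge0$ be the maximum of $u$ on that support. Take all the mass of $\{h<a\}$, together with enough mass from $\{h=a\}$ to make a total of $\tau$, and move it to a point of the support where $u=y$. The transport cost is at most $\tau D\le r$. The resulting distribution $Q$ therefore lies in $\ball$, and
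$$Q[h]=Q_N[h]+\tau y+\mu.$$
By Propositions \ref{pr:saa} and \ref{pr:key}, there is $C_1=C_1(\kappa)$ such that
$$
Q^*[h]-Q[h]\le C_1\Big(\frac{y^{3/4}+m^{1/2}\mu^{3/4}}{\sqrt N}
+\Big(y+\mu^{1/2}+\frac1m\Big)\sqrt{\frac\ell N}+\frac\ell N\Big)-\tau y-\mu.
$$
Set $K:=2C_1$, so that $C_1y\sqrt{\ell/N}\le\tau y/2$. Young's inequality gives
$$
\frac{C_1y^{3/4}}{\sqrt N}\le\frac{\tau y}2+\frac C{N^2\tau^3},\qquad
C_1\sqrt{\frac mN}\,\mu^{3/4}\le\frac\mu2+\frac{Cm^2}{N^2},\qquad
C_1\sqrt{\frac{\mu\ell}N}\le\frac\mu2+\frac{C\ell}N.
$$
The terms in $y$ and $\mu$ cancel. Finally, $m^2/N^2\le1/N$ and $m^{-1}\sqrt{\ell/N}\le m^{-2}+\ell/N$.
\end{proof}

Our main result follows.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:tail} hold, and let (\ref{eq:appr}) be set up as in Section \ref{sec:constr}. There are constants $C$ and $K$, depending only on $\kappa$, such that with probability at least $1-\theta$ the following assertions hold simultaneously for all $r\ge0$.
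\begin{itemize}
\item[(i)] With $\Delta:=CAB\big(M^{-2}+V^{-2}+\varepsilon_K(\tau)\big)$,
$$\rho_{Q^*}(X)\le\hat\rho_r(X)+\Delta\qquad\text{for all }X\in\mathcal X.$$
In particular $\vt^*\le\vt_M^V+\Delta$, and every optimal solution $\hat z$ of (\ref{eq:appr}) satisfies $\rho_{Q^*}(f(\hat z,\xi))\le\vt_M^V+\Delta$.
\item[(ii)] If Assumption \ref{as:lip} also holds, then $\hat\rho_r(X)\le\rho_{Q^*}(X)+Lr+CAB\sqrt{\ell/N}$ for all $X\in\mathcal X$, and hence
$$\vt^*\in\Big[\vt_M^V-Lr-CAB\sqrt{\ell/N},\ \ \vt_M^V+\Delta\Big].$$
\end{itemize}
\end{theorem}

\begin{proof}
We argue on $\mathcal E$. This event does not depend on the choices made in Section \ref{sec:constr}, so those choices need not be measurable. If $V<C_0$, then $\hat\rho_r(X)=\E X$, and both parts follow from $0\le h_X\le H$. Assume that $V\ge C_0$.

Part (i). Let $u:=h_X-h_{X_M}\in\mathcal U$. By (\ref{eq:step}) and Proposition \ref{pr:step}, $0\le u\le H$ and $Q_N[u]\le Cm^{-2}$. Thus $\|u\|_N\le C/m$, and Markov's inequality gives
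$$\Phi(u)\le\sum_{i\ge0}2^{-i/4}Q_N[u]^{1/2}\le C/m.$$
It follows from (\ref{eq:saa}) that $Q^*[u]\le C(m^{-2}+\ell/N)$. By (\ref{eq:match}), Proposition \ref{pr:absorb} applies to $h_{X_M}$. Since $\ell/N\le\varepsilon_K(\tau)$, we obtain
$$
Q^*[h_X]=Q^*[h_{X_M}]+Q^*[u]\le\max_{Q\in\ball}Q[h_{X_M}]+C\big(m^{-2}+\varepsilon_K(\tau)\big).
$$
Now $m^{-2}\le C(M^{-2}+V^{-2}+N^{-1})$. Multiplying by $AB$, adding $\E X$ and using (\ref{eq:step}) proves the bound.

Part (ii). Since $X_M\in\mathcal X$, the function $ABh_{X_M}$ is $L$-Lipschitz. For $Q\in\ball$, relations (\ref{eq:match}) and (\ref{eq:step}) and Proposition \ref{pr:saa} give
$$
Q[h_{X_M}]-\frac{Lr}{AB}\le Q_V[h_{X_M}]=Q_N[h_{X_M}]\le Q_N[h_X]\le Q^*[h_X]+C\sqrt{\ell/N}.
$$
The assertions about optimal values follow by taking $X=f(z,\xi)$ and the infimum over $z$.
\end{proof}

\begin{example}
Fix $\theta$. With $r\asymp N^{-1/2}$ and $M,V\asymp N^{1/4}$, the error of the optimal value and the optimality gap of $\hat z$ are both $O(N^{-1/2})$, in any dimension. With $r\asymp N^{-1/3}$ and $M,V\asymp N^{1/2}$, the true risk of $\hat z$ exceeds the reported value by only $O(N^{-1})$. The price is that the reported value may be conservative by $O(N^{-1/3})$.
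\end{example}

\section{Sharpness of the error bounds}

By a \emph{discretization rule} we mean any map that takes the state space, the spectra and the sample, and returns at most $M$ breakpoints, a set $\mathcal S^V$ of at most $V$ sampled states, and a distribution $Q_V$ on $\mathcal S^V$. The rule may depend on $r$ and $\theta$, but not on $f$ or $Q^*$. The construction of Section \ref{sec:constr} is one such rule.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\theta\le1/10$, $N\ge\ell$, $M,V\ge1$ and $r\in[0,1]$. For every discretization rule there is an instance of (\ref{eq:true}) such that, with probability greater than $\theta$,
$$
\vt^*-\vt_M^V\ge c\big(M^{-2}+V^{-2}+\varepsilon_{1/16}(r)\big).
$$
The instance satisfies Assumptions \ref{as:tail} and \ref{as:lip} for all admissible $b$ and $p$, with $D=B=1$ and $A=L=3/2$. Its feasible set is a simplex and its loss is linear in $z$.
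\end{theorem}

\begin{proof}
It suffices to prove the bound for each term separately. We use one family of instances, indexed by an integer $n\ge2$ and by $Q^*$.

\textbf{Step 1. The instances.} Let $\alpha_i:=i/(4n)$ for $0\le i\le4n$. Let $S:=\{n+1,\dots,2n\}$, with distance $1$ between distinct states. The Kantorovich distance is then $\frac12\|Q-Q'\|_1$. For $k\in S$ put
$$
\sigma(t,k):=1+c_k\big(\one_{[\alpha_k,1)}(t)-(1-\alpha_k)\big),\qquad c_k:=\frac1{4\alpha_k(1-\alpha_k)}\ge1.
$$
As $1/4<\alpha_k\le1/2$, this is a mean--CVaR spectrum with values in $[0,3/2]$. The function
$$\Gamma_k(t):=\int_t^1(\sigma(t',k)-1)dt'=c_k\big(\min\{t,\alpha_k\}-t\alpha_k\big)$$
is a tent of height $1/4$, so $\sum_i\Gamma_k(\alpha_i)=n/2$ for every $k$. Write $\Gamma_Q:=\sum_kQ(\{k\})\Gamma_k$.

Let $\xi$ be uniform on $(0,1)$, let $Z$ be the unit simplex of $\mathbb R^{4n-1}$, and let
$$
f(z,\xi):=\sum_{i=1}^{4n-1}z_i\big(\one_{\{\xi>\alpha_i\}}-(1-\alpha_i)-\Gamma_{Q^*}(\alpha_i)\big).
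$$
Both assumptions hold with the stated constants. Since $f(z,\cdot)$ is non-decreasing, it is the quantile function of $f(z,\xi)$. Hence $\vt^*=0$, and the minimax theorem gives
\begin{equation}\label{eq:value}
\vt_M^V=\max_{Q\in\ball}\ \min_{0<i<4n}\ (\Pi\Gamma_Q-\Gamma_{Q^*})(\alpha_i).
\end{equation}

If $x_0=x_{4n}=0$ and $\sum_ix_i\le0$, then
\begin{equation}\label{eq:second}
-\min_{0<i<4n}x_i\ge\frac1{8n}\sum_i|x_i|\ge\frac1{32n}\sum_{0<i<4n}|x_{i-1}-2x_i+x_{i+1}|.
\end{equation}
Apply this to $x_i=(\Gamma_Q-\Gamma_{Q^*})(\alpha_i)$. The second difference at $k\in S$ has absolute value $c_k|Q(\{k\})-Q^*(\{k\})|/(4n)$. Since $\Pi\Gamma_Q\le\Gamma_Q$, we obtain
\begin{equation}\label{eq:l1}
\vt^*-\vt_M^V\ge\frac1{128n^2}\min_{Q\in\ball}\|Q-Q^*\|_1\ge\frac{\|Q_V-Q^*\|_1-2r}{128n^2}.
\end{equation}

\textbf{Step 2. The terms $V^{-2}$ and $M^{-2}$.} Let $Q^*$ be uniform. For $n=2V$, every distribution with at most $V$ atoms has $\|Q-Q^*\|_1\ge1$, and (\ref{eq:l1}) gives the term $V^{-2}$.

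For $n=4M$, apply (\ref{eq:second}) to $x_i=(\Pi\Gamma_Q-\Gamma_{Q^*})(\alpha_i)$. At most $2M$ second differences of $\Pi\Gamma_Q$ are nonzero. So at least $n/2$ second differences of $x$ have absolute value at least $1/(4n^2)$. By (\ref{eq:value}), $\vt^*-\vt_M^V\ge1/(256n^2)$. Both bounds hold for every sample.

\textbf{Step 3. The term $\ell/N$.} Let $n=2$, and give one state probability $\eta:=\ell/(4N)\le1/4$. This state is absent from the sample with probability $(1-\eta)^N\ge e^{-\ell/2}>\theta$. In that case the minimum in (\ref{eq:l1}) equals $2\eta$.

\textbf{Step 4. The case $r<\frac1{16}\sqrt{\ell/N}$.} Let $n=2$ and $\eta:=\frac18\sqrt{\ell/N}$, and consider the two distributions $(\frac12\pm\eta,\frac12\mp\eta)$. The Kullback--Leibler divergence between the two laws of the sample is at most $16N\eta^2=\ell/4$. By the Bretagnolle--Huber inequality \cite[Chapter 2]{Tsy}, the test that picks the distribution nearer to $Q_V$ errs, under one of the two, with probability at least $\frac14e^{-\ell/4}>\theta$. When it errs, $\|Q_V-Q^*\|_1\ge2\eta$, and the numerator in (\ref{eq:l1}) is at least $\eta$.

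\textbf{Step 5. The case $r\ge\frac1{16}\sqrt{\ell/N}$.} If $r>1/64$, the term $N^{-2}r^{-3}$ is covered by Step 3. Otherwise we use Assouad's method. Let $\eta:=32r\le1/2$ and $n:=2\lceil8N\eta^2\rceil$. Since $N\eta^2\ge4$, we have $n\le17N\eta^2$. Split $S$ into pairs, and give each pair the probabilities $(1\pm\eta)/n$ and $(1\mp\eta)/n$, with independent uniform signs.

Flipping one sign changes the law of the sample by a divergence of at most $8N\eta^2/n\le1/2$. By Pinsker's inequality, the change in total variation is at most $1/2$. Estimate each sign by comparing the two masses of $Q_V$ in the pair. The expected fraction of wrong signs is then at least $1/4$, so this fraction is at least $1/8$ with probability at least $1/7>\theta$. The same is true for some fixed choice of signs, which defines $Q^*$.

Each wrong sign contributes at least $2\eta/n$ to $\|Q_V-Q^*\|_1$. On the above event, therefore, $\|Q_V-Q^*\|_1\ge\eta/8=4r$. By (\ref{eq:l1}), $\vt^*-\vt_M^V\ge r/(64n^2)\ge cN^{-2}r^{-3}$.
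\end{proof}

For fixed $\theta$, Theorems \ref{thm:main}(i) and \ref{thm:lower} match up to constants for all $M$, $V$, $N$ and $r$. They also match in $\theta$, except when $\tau\sqrt{N/\ell}$ lies between the constants $1/16$ and $K$.

\section{Extension to the Voronoi discretization}\label{sec:voronoi}

We now consider the scheme of \cite{LTX} without modification. The spectra $\sigma_M(\cdot,s)$ are arbitrary step-like risk spectra with common breakpoints. Both they and the set $\mathcal S^V$ are fixed independently of the sample. A measurable map $\mathsf P$ sends each state to a nearest point of $\mathcal S^V$, and $Q_V$ is the empirical distribution of $\mathsf Ps^1,\dots,\mathsf Ps^N$. Put
$$
\bar\beta_V:=\E_{Q^*}[d(s,\mathcal S^V)],\qquad
\delta_M:=\sup_{z\in Z}\big|\E_{Q^*}[\rho_{\sigma(\cdot,s)}(f(z,\xi))-\rho_{\sigma_M(\cdot,s)}(f(z,\xi))]\big|.
$$

\begin{corollary}\label{co:vor}
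Suppose that $|F^\leftarrow_{f(z,\xi)}|\le\psi_f$ for all $z$, where $\psi_f\in\mathscr L^p$ and $p>1$, and that $\sigma_M(t,\cdot)$ is $L_0$-Lipschitz for all $t$. Let $\Psi:=\int_0^1\psi_f$, $A:=\sup\sigma_M$, $B:=2\|\psi_f\|_{\mathscr L^p}$ and $\kappa:=1-1/p$. With probability at least $1-\theta$, for all $r\ge0$,
$$
-L_0\Psi(r+\bar\beta_V)-\delta_M-CAB\sqrt{\ell/N}
\le\vt^*-\vt_M^V\le
L_0\Psi\bar\beta_V+\delta_M+CAB\,\varepsilon_K(\tau).
$$
\end{corollary}

\begin{proof}
The family $\sigma_M$ satisfies Assumption \ref{as:tail} with $b=0$. Apply Propositions \ref{pr:saa} and \ref{pr:absorb} to this family and to the law $Q'$ of $\mathsf Ps$, taking for $m$ the largest power of two not exceeding $\sqrt N$. The empirical distribution is $Q_V$, which is an $m$-reduction of itself. The function $g_z(s):=\rho_{\sigma_M(\cdot,s)}(f(z,\xi))$ is $L_0\Psi$-Lipschitz. Hence, for all $z$,
$$
-L_0\Psi r-CAB\sqrt{\ell/N}\le Q'[g_z]-\hat\rho_r(f(z,\xi))\le CAB\,\varepsilon_K(\tau).
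$$
It remains to note that $|\rho_{Q^*}(f(z,\xi))-Q'[g_z]|\le\delta_M+L_0\Psi\bar\beta_V$.
\end{proof}

These hypotheses are a subset of those of \cite[Theorem 7.1]{LTX}. If, as there, $\sigma(\cdot,s)$ has Lipschitz modulus $L(s)$, then $\delta_M$ is bounded as in \cite[Proposition 7.1]{LTX}, and $A\le1+\E_{Q^*}[L(s)]+L_0D$. The corollary thus recovers the order of (\ref{eq:old}). It also drops the mass condition on $Q^*$, replaces the covering radius by the mean distance $\bar\beta_V$, and gives an upper error that improves as the radius grows. The next example shows why the states have to be chosen differently in Theorem \ref{thm:main}.

\begin{example}
Let $Q^*$ be uniform on $S=[0,1]^n$ with the maximum norm, and fix any $\mathcal S^V$. Take Gini's spectrum $1+d(s,\mathcal S^V)(2t-1)$ and a single loss that equals $0$ or $1$ with equal probability. Then $\vt_M^V=1/2$ for all $M$, $N$ and $r$, whereas $\vt^*=1/2+\bar\beta_V/4$. Integrating the bound $Q^*(d(s,\mathcal S^V)>x)\ge1-V(2x)^n$ gives $\vt^*-\vt_M^V\ge V^{-1/n}/16$.
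\end{example}

\section{Concluding remarks}

We have determined the order of the amount by which the discretized robust model of Li, Tong and Xu can underestimate the true risk. With suitably chosen breakpoints and states, the discretization error is of second order and independent of the dimension. Enlarging the radius from $N^{-1/2}$ to $N^{-1/3}$ reduces the statistical part from $N^{-1/2}$ to $N^{-1}$.

The results have some limits. We have not optimized the constants or tested the construction numerically. The reduced ball is designed to bound the true risk, and we do not claim that it approximates the full ball on $S$ when $r$ is fixed. The lower bound uses spectra with jumps and, for the term $N^{-2}r^{-3}$, many equidistant states. Smooth spectra or a low-dimensional state space may therefore allow better rates.

\appendix
\section{Supplementary materials}

\subsection{Proof of Proposition \ref{pr:size}}\label{ap:size}

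Part (i). By Bronshtein's theorem \cite{Bro}, $\mathcal C$ has a uniform $\eta$-net of cardinality at most $\exp(C\eta^{-1/2})$. One function suffices when $\eta\ge1$. In (\ref{eq:blocks}), approximate $\phi_{I,X}$ to within $\eta\omega_I^{-2}$. By (\ref{eq:omega}), the total error is at most $C\eta$, and the logarithm of the number of approximants is at most $\sum_IC\eta^{-1/2}\omega_I=C\eta^{-1/2}$. The net can be moved into $\mathcal H$ by doubling its radius. Rescaling $\eta$ finishes the proof.

Part (ii). Let $W_1^2$ be the class of functions $\phi$ on $[0,1]$ with $\phi'$ absolutely continuous and $\int_0^1|\phi''|\le1$. For $k\ge2$, some space of dimension at most $k$ approximates all of $W_1^2$ to within $Ck^{-3/2}$ in the uniform norm; see \cite{Glu,Kas} and \cite[Chapter VII]{Pin}. Every member of $\mathcal C$ is the uniform limit of its Bernstein polynomials, which lie in $2W_1^2$. Since $\mathcal C$ is uniformly Lipschitz, averaging over short intervals lets us take the approximants to be continuous. So for every $k\ge0$ there is a space $F_k\subset C[0,1]$ of dimension at most $k$ that approximates $\mathcal C$ to within $C(k+1)^{-3/2}$.

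Let $E_k$ be spanned by $1$ and the functions $s\mapsto\int\varphi\,d\pi_{I,s}$, where $I$ is any block and $\varphi\in F_{\lfloor k\omega_I\rfloor}$. Its dimension is at most $k+1$. By (\ref{eq:blocks}) and (\ref{eq:omega}), the approximation error is at most $C\sum_I2^{-\kappa l(I)}(k\omega_I)^{-3/2}\le Ck^{-3/2}$. \qed

\subsection{Proof of Proposition \ref{pr:saa}}\label{ap:saa}

Let $g$ be a fixed bounded measurable function and let $x\ge1$. Apply Bernstein's inequality to $g$ and to $g^2$. The second application gives $Q^*[g^2]\le2Q_N[g^2]+C\|g\|_\infty^2x/N$. Together they show that, with probability at least $1-4e^{-x}$,
\begin{equation}\label{eq:bern}
|Q^*[g]-Q_N[g]|\le C\big(\|g\|_N\sqrt{x/N}+\|g\|_\infty x/N\big).
\end{equation}

By Proposition \ref{pr:size}(i), there is $C_2=C_2(\kappa)$ such that $\mathcal U$ has a deterministic $2^{-i}$-net with at most $\exp(C_22^{i/2})$ elements for each $i\ge0$. For $u\in\mathcal U$, let $\tilde u_i$ be a nearest element of this net, and put $u_i:=\tilde u_i\one_{\{|\tilde u_i|>2^{1-i}\}}$. Then
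$$\|u-u_i\|_\infty\le3\cdot2^{-i},\qquad |u_i|\le2|u|,\qquad u_i=0\ \text{ on }\{|u|\le2^{-i}\}.$$
Let $i_0$ be the least integer with $2^{i_0/2}\ge\ell$. Set $g_{i_0}:=u_{i_0}$ and $g_i:=u_i-u_{i-1}$ for $i>i_0$. The series $\sum_{i\ge i_0}g_i$ converges uniformly to $u$, and
$$|g_i|\le9\cdot2^{-i}\one_{\{|u|>2^{-i}\}}\qquad\text{for }i>i_0.$$

As $u$ varies, $g_i$ ranges over at most $\exp(2C_22^{i/2})$ functions. Let $\mathcal E$ be the event that, for every $i\ge i_0$, inequality (\ref{eq:bern}) holds for all of them with $x=(2C_2+5)2^{i/2}$. Since $2^{(i_0+j)/2}\ge\ell+0.4j$, the complement of $\mathcal E$ has probability at most $4e^{-5\ell}/(1-e^{-2})\le\theta$.

On $\mathcal E$, the term $g_{i_0}$ contributes at most $C(\|u\|_N\sqrt{\ell/N}+\ell/N)$, because $2^{i_0/2}\le\sqrt2\,\ell$. Each later term contributes at most
$$C\Big(2^{-3i/4}Q_N(|u|>2^{-i})^{1/2}N^{-1/2}+2^{-i/2}N^{-1}\Big).$$
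Summing over $i$ gives (\ref{eq:saa}). The last assertion holds because $\Phi$ and $\|\cdot\|_N$ are bounded on $\mathcal U$ and $1\le\ell\le N$. \qed

\end{document}
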